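\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\usepackage{times}

\newcommand{\lr}[1]{\langle #1\rangle}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\Th}{\mathrm{th}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\bis}{\mathrel{\underline{\leftrightarrow}}}
\newcommand{\Dis}{\ensuremath{\Delta\texttt{Dis}}}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Neighborhood Contingency Logic:\\ Sharp Hennessy-Milner Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
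In this paper, we study the scope of Hennessy-Milner Theorems for contingency logic on $c$-models, with bisimulations taken on disjoint unions. We show that equivalent states of two $\Delta$-saturated models are bisimilar if and only if they satisfy no formula $\Delta\phi$, or the two models realize the same theories up to finitely many exceptions. This corrects and sharpens a theorem stated by Fan~\cite{Fan18}. We then look for Hennessy-Milner classes that are closed under substitution and realize exactly the maximal consistent sets of a given logic. For the logic of the $c$-frames with any satisfiable combination of ten familiar properties, such a class exists if and only if the combination includes $(ws)$, $(s)$, $(d)$ or $(t)$. One also exists for every logic of bounded alternation. For the logic of any nonempty elementary class of Kripke frames, we find the largest such class of quasi-filter models.
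\end{abstract}

\section{Introduction}

Contingency logic ({\bf CL} for short) has a single modality $\Delta$, which says that a formula is necessarily true or necessarily false. It received a neighborhood semantics in~\cite{FvD15} and a matching bisimulation in~\cite{BDH17}. Fan~\cite{Fan18} simplified both by moving to $c$-models, whose neighborhoods are closed under complements. There $\Delta$ is interpreted like $\Box$, and the bisimulations become the precocongruences of~\cite{HKP09}. On this basis, \cite{Fan18} states a Hennessy-Milner Theorem: equivalent states of any two $\Delta$-saturated $c$-models are bisimilar. The same is stated for $\Delta$-saturated quasi-filter models.

However, the underlying argument from~\cite{HKP09,BDH17} compares two states of \emph{one} saturated model. Whether it extends to two saturated models is a question left open in~\cite[Sec.~4]{HKP09}. We give a necessary and sufficient condition for bisimilarity across two $\Delta$-saturated models (Thm.~\ref{thm.exact}). The condition can fail even for quasi-filter models. So the question has a negative answer, and the two theorems of~\cite{Fan18} just mentioned are false as stated.

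One should therefore look for a better notion of saturation. In Kripke semantics, the modally saturated models have three features: they form a Hennessy-Milner class, they realize all maximal consistent sets, and they remain saturated when variables are reinterpreted by formulas. We call a class with these features \emph{adequate}, and obtain the following results.
\begin{itemize}
\item No class of $c$-models is adequate for the minimal logic, however saturation is defined. More precisely, we decide the existence of an adequate class for every satisfiable combination of the frame properties considered in~\cite{Fan18} (Thm.~\ref{thm.dichotomy}).
\item An adequate class exists whenever the logic bounds the number of alternations between $\Delta$ and $\neg\Delta$ along chains of implications (Thm.~\ref{thm.alternation}).
\item For the logic of any nonempty elementary class of Kripke frames, there is a \emph{largest} adequate class of quasi-filter models (Thm.~\ref{thm.largest}). This covers the logic of all quasi-filter frames. For the logic of $(ws)$-frames, there is no largest adequate class of $(ws)$-models (Prop.~\ref{prop.nolargest}).
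\end{itemize}

The largest class consists of models which we call $\nabla$-saturated. Their definition applies the $\sigma$-extension of Gehrke and J\'onsson~\cite{GJ04} to the contingency operator. The closest earlier work here is~\cite{BBG22}, where it is observed that $\sigma$- and $\pi$-extensions are not functorial in general, and proved that they are functorial under convexity and co-convexity, respectively. Our Prop.~\ref{prop.ws} is a counterpart of that positive result. The results listed above go further: the first excludes every possible extension, the second does not need convexity, and the third shows that the extension is forced.

\section{Preliminaries}

\subsection{Language and semantics}

The language $\mathcal{L}_\Delta$ is built from variables $p_0,p_1,\dots$ by
$$\phi::=p_n\mid\neg\phi\mid(\phi\land\phi)\mid\Delta\phi,$$
and $\nabla\phi$ stands for $\neg\Delta\phi$. A \emph{$c$-frame} is a pair $\lr{S,N}$, where $S\neq\emptyset$ and each $N(s)$ is a family of subsets of $S$ closed under complements. A \emph{$c$-model} $\M=\lr{S,N,V}$ adds a valuation. From now on, `model' means `$c$-model'. Writing $\phi^\M$ for the truth set of $\phi$, we put
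$$\M,s\vDash\Delta\phi\quad\text{iff}\quad\phi^\M\in N(s).$$
The semantics of~\cite{FvD15} on arbitrary neighborhood models reduces to this one by closing each $N(s)$ under complements~\cite{Fan18}.

\begin{definition}[Neighborhood properties]\label{def.properties}
A $c$-frame, and any model on it, has one of the following properties if the condition holds for all $s\in S$ and $X,Y,Z\subseteq S$.
\begin{itemize}\setlength{\itemsep}{0pt}
\item[$(n)$] $S\in N(s)$.
\item[$(r)$] $\bigcap N(s)\in N(s)$.
\item[$(i)$] If $X,Y\in N(s)$, then $X\cap Y\in N(s)$.
\item[$(s)$] If $X\in N(s)$ and $X\subseteq Y$, then $Y\in N(s)$.
\item[$(d)$] If $X\in N(s)$, then $S\setminus X\notin N(s)$.
\item[$(t)$] If $X\in N(s)$, then $s\in X$.
\item[$(b)$] If $s\in X$, then $\{u\mid S\setminus X\notin N(u)\}\in N(s)$.
\item[$(4)$] If $X\in N(s)$, then $\{u\mid X\in N(u)\}\in N(s)$.
\item[$(5)$] If $X\notin N(s)$, then $\{u\mid X\notin N(u)\}\in N(s)$.
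\item[$(ws)$] If $X\in N(s)$, then $X\cup Y\in N(s)$ or $(S\setminus X)\cup Z\in N(s)$.
\end{itemize}
A \emph{quasi-filter model} is a $c$-model with $(n)$, $(i)$ and $(ws)$.
\end{definition}

Call a family of sets \emph{co-convex} if, whenever $X\subseteq Y\subseteq Z$ and neither $X$ nor $Z$ belongs to it, $Y$ does not belong to it. On $c$-frames, $(ws)$ says precisely that each $N(s)$ is co-convex.

A set $U$ \emph{splits} a set $B$ if $B$ meets both $U$ and its complement. For a Kripke model $\K=\lr{S,R,V}$, the model $qf(\K)$ takes as neighborhoods of $s$ the sets that do not split $R(s)$. It is a quasi-filter model, and truth in it agrees with the Kripke semantics of $\Delta$ in $\K$~\cite[Sec.~6]{Fan18}.

A \emph{logic} is a consistent set of formulas which contains the tautologies and $\Delta p_0\leftrightarrow\Delta\neg p_0$, and is closed under modus ponens, uniform substitution and replacement of equivalents. A \emph{model of} a logic $L$ makes all of $L$ true at every state. The least logic is $\mathbb{E}^\Delta$. We write $\mathbb{W}^\Delta$ for its extension by the schema
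$$\Dis:\qquad\Delta\phi\to\Delta(\phi\to\psi)\lor\Delta(\neg\phi\to\chi),$$
which is valid on $(ws)$-frames. Adding further $\Delta\top$ and $\Delta\phi\land\Delta\psi\to\Delta(\phi\land\psi)$ gives $\mathbb{K}^\Delta$. This is the logic of all Kripke frames, and also of all quasi-filter frames~\cite{FWD15,Fan18}.

\subsection{Existing notions of bisimulation and saturation}

\begin{definition}[$c$-bisimulation]
Let $\M=\lr{S,N,V}$ and $\M'=\lr{S',N',V'}$ be models and $Z\subseteq S\times S'$. A pair $(U,U')$ with $U\subseteq S$ and $U'\subseteq S'$ is \emph{$Z$-coherent} if $u\in U\iff u'\in U'$ for all $(u,u')\in Z$. A nonempty $Z$ is a \emph{$c$-bisimulation} if, for each $(s,s')\in Z$, the states $s,s'$ agree on all variables, and $U\in N(s)\iff U'\in N'(s')$ for all $Z$-coherent $(U,U')$.
\end{definition}

In the disjoint union $\M\uplus\M'$, a set $U$ is a neighborhood of $s\in S$ iff $U\cap S\in N(s)$, and similarly for $S'$. Passing to the union preserves truth. For $s\in S$ and $s'\in S'$, we write
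\begin{itemize}\setlength{\itemsep}{0pt}
\item $s\bis_c s'$, if a $c$-bisimulation between $\M$ and $\M'$ links them;
\item $s\sim s'$, if a $c$-bisimulation between $\M\uplus\M'$ and itself links them;
\item $s\equiv s'$, if they satisfy the same formulas.
\end{itemize}
The first implies the second, by using the same relation. The second implies the third, since $c$-bisimulations preserve truth~\cite[Sec.~4]{Fan18}.

The relation $\bis_c$ is the one used in~\cite{Fan18}, where a $qf$-bisimulation is a $c$-bisimulation between quasi-filter models. The relation $\sim$ is the bisimilarity of~\cite{BDH17} and the behavioral equivalence of~\cite{HKP09}. We take $\sim$ as basic, and treat $\bis_c$ in Prop.~\ref{prop.between}. A \emph{Hennessy-Milner class} is a class of models in which $\equiv$ implies $\sim$ for any two, possibly identical, members.

\begin{definition}[$\Delta$-saturated model]
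A set of states is \emph{invariant} if it is a union of $\equiv$-classes. It is \emph{$\Delta$-compact} if each set of formulas that is finitely satisfiable in it is satisfiable in it. A model is \emph{$\Delta$-saturated} if all invariant neighborhoods of its states are $\Delta$-compact.
\end{definition}

With $\Delta$ read as $\Box$, this is the modal saturation of~\cite{HKP09}, restricted to $c$-models.

\section{$\Delta$-saturated models}

In this section, we find exactly when states of $\Delta$-saturated models are bisimilar. We begin with a reformulation of bisimilarity that is used throughout.

Let $\Omega$ be the Stone space of maximal $\mathbb{E}^\Delta$-consistent sets, which we call \emph{theories}. Its clopen sets are the sets $|\phi|=\{x\in\Omega\mid\phi\in x\}$. A logic $L$ determines the closed subspace $\Omega_L=\{x\mid L\subseteq x\}$. We say that $\phi$ \emph{separates $F$ from $G$} if $F\subseteq|\phi|$ and $G\cap|\phi|=\emptyset$. By compactness, any two disjoint closed sets are separated by a formula.

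Each model has a map $\Th=\Th_\M:S\to\Omega$ sending a state to the set of formulas true at it. The model \emph{realizes} the theories in $\Th[S]$. Note that $U\subseteq S$ is $\Delta$-compact iff $\Th[U]$ is closed.

\begin{definition}[Trace]
The \emph{trace} of a state $s$ of $\M$ is
$$\Tr(s)=\Tr_\M(s)=\{Y\subseteq\Omega\mid\Th^{-1}[Y]\in N(s)\}.$$
\end{definition}

\begin{lemma}\label{lem.trace}
If $s\sim s'$, then $\Tr(s)=\Tr(s')$. If all equivalent states of $\M\uplus\M'$ have equal traces, then $\equiv$ is a $c$-bisimulation on $\M\uplus\M'$. Hence a class is a Hennessy-Milner class iff, throughout the class, the trace of a state depends only on its theory.
\end{lemma}

\begin{proof}
Traces do not change on passing to the union, so we work there. Each pair $(\Th^{-1}[Y],\Th^{-1}[Y])$ is coherent for every $c$-bisimulation, because $c$-bisimulations preserve theories. This gives the first claim. These pairs are exactly the $\equiv$-coherent pairs, which gives the second.
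\end{proof}

\begin{theorem}[Exact Hennessy-Milner Theorem for $\Delta$-saturated models]\label{thm.exact}
Let $\M$ and $\M'$ be $\Delta$-saturated, and let $T$ and $T'$ be the sets of theories they realize. For $s\in S$ and $s'\in S'$, we have $s\sim s'$ iff $s\equiv s'$ and one of the following holds:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(a)] no formula of the form $\Delta\phi$ is true at $s$;
\item[(b)] $T\setminus T'$ and $T'\setminus T$ are finite.
\end{enumerate}
\end{theorem}

\begin{proof}
We first recall an observation from~\cite{HKP09}. If $U$ is an invariant neighborhood in a $\Delta$-saturated model, then $\Th[U]$ and $\Th[S\setminus U]$ are disjoint and closed, so $U$ is a truth set. Consequently, equivalent states of the same $\Delta$-saturated model have the same invariant neighborhoods.

Suppose that $s\sim s'$ and that both (a) and (b) fail. Let $\Delta\phi$ be true at $s$, and hence at $s'$. By symmetry we may assume that $T'\setminus T$ is infinite. For every $W\subseteq T'\setminus T$, the set $(|\phi|\cap T)\cup W$ has preimage $\phi^\M$ in $\M$. So it belongs to $\Tr(s)$, which equals $\Tr(s')$ by Lemma~\ref{lem.trace}. Different sets $W$ give different preimages in $\M'$. Thus $s'$ has uncountably many invariant neighborhoods. This is impossible, as they are all truth sets.

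Conversely, let $s\equiv s'$, and assume first (a). Then neither $s$ nor $s'$ has an invariant neighborhood. Let $Z$ consist of $(s,s')$, the equivalent pairs within $S$, and the equivalent pairs within $S'$. Every $Z$-coherent pair has the form $(U,U)$ with $U\cap S$ and $U\cap S'$ invariant. By the first paragraph, $Z$ is a $c$-bisimulation on the union.

Now assume that (b) holds and (a) fails, say $\Delta\theta$ is true at $s$. Then $T=\Th[\theta^\M]\cup\Th[(\neg\theta)^\M]$ is closed, and so is $T'$ for the same reason. Let $u\in S$ and $u'\in S'$ be equivalent, and let $Y\in\Tr(u)$. The preimage of $Y$ in $\M$ is a truth set, so $Y\cap T$ and $T\setminus Y$ are closed. Since $T'\setminus T$ is finite, $Y\cap(T\cup T')$ and $(T\cup T')\setminus Y$ are closed too. Let $\psi$ separate the former from the latter. In both models, the preimage of $Y$ is the truth set of $\psi$. Hence $\Delta\psi$ is true at $u$, so at $u'$, and $Y\in\Tr(u')$. By symmetry $\Tr(u)=\Tr(u')$. Together with the first paragraph and Lemma~\ref{lem.trace}, this yields $s\sim s'$.
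\end{proof}

\begin{corollary}\label{coro.counter}
There are countable $\Delta$-saturated quasi-filter models with equivalent states that are related neither by $\sim$ nor by $\bis_c$.
\end{corollary}

\begin{proof}
Let $S=\{a,b\}$, and let $N$ be constantly $\{\emptyset,S\}$. Let $S'=\{a',b'\}\cup\NN$, and let $N'$ be constantly the family of finite subsets of $\NN$ and their complements in $S'$. Make $p_0$ true only at $b$ and $b'$, and $p_{n+1}$ true only at $n$. Both models are quasi-filter models.

By induction on $\phi$, the states $a,a'$ agree on $\phi$, so do $b,b'$, and all but finitely many $n$ agree with $a'$ on $\phi$. Indeed, the induction hypothesis implies that $\Delta\phi$ is true everywhere in both models if $a$ and $b$ agree on $\phi$, and true nowhere otherwise.

Thus $a\equiv a'$, and the pairwise distinct theories $\Th(n)$ converge to $\Th(a')$. Every neighborhood in $\M'$ is finite or contains $a'$, so it is $\Delta$-compact. The finite model $\M$ is also $\Delta$-saturated. As $\Delta\top$ is true at $a$ and $T'\setminus T$ is infinite, Thm.~\ref{thm.exact} gives $a\not\sim a'$.
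\end{proof}

The next proposition says exactly what must be added to get $\bis_c$ in place of $\sim$.

\begin{proposition}\label{prop.between}
Let $\M,\M'$ be any models, and suppose that the set $Z$ of equivalent pairs in $S\times S'$ is nonempty, with domain $D$ and range $D'$. Then all pairs in $Z$ are related by $\bis_c$ iff they are all related by $\sim$ and the following holds, together with its analogue for $\M'$ and $D'$:
\begin{center}
if $s\in D$, $U\subseteq S$ and $U\cap D$ is invariant, then $U\in N(s)\iff U\cap D\in N(s)$.
\end{center}
The displayed condition is automatic if $\M$ and $\M'$ realize the same theories.
\end{proposition}

\begin{proof}
Every $c$-bisimulation between the models is included in $Z$, and a $Z$-coherent pair is coherent for each subrelation of $Z$. So the left-hand side says that $Z$ is a $c$-bisimulation. Moreover, $(U,U')$ is $Z$-coherent iff $U\cap D$ and $U'\cap D'$ are the preimages of one set of theories realized in both models.

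Suppose that $Z$ is a $c$-bisimulation and $U\cap D$ is invariant. Both $(U,Z[U])$ and $(U\cap D,Z[U])$ are coherent, and the displayed condition follows. Conversely, assume the right-hand side. For $(s,s')\in Z$ and a coherent pair $(U,U')$, Lemma~\ref{lem.trace} gives
$$U\in N(s)\iff U\cap D\in N(s)\iff U'\cap D'\in N'(s')\iff U'\in N'(s').$$
Finally, if the models realize the same theories, then $D=S$ and $D'=S'$.
\end{proof}

The extra condition can fail even for finite models (compare~\cite{HKP09}). Let $\K$ have states $s,t,u$, with $R(s)=\{t,u\}$ and no other arrows, and let $\K'$ have one state $s'$ and no arrows. Make $p_0$ true only at $s$ and $s'$, and all other variables false. In $qf(\K)$ and $qf(\K')$ every $\Delta\phi$ is true everywhere, so $s\equiv s'$ and $D=\{s\}$. But $\{t\}\notin N(s)$, whereas $\emptyset\in N(s)$.

\section{$\nabla$-saturated models}

By Coro.~\ref{coro.counter}, no Hennessy-Milner class contains all $\Delta$-saturated models. This section introduces a maximal Hennessy-Milner class which contains the finite models and the models $qf(\K)$ for modally saturated $\K$. In view of Lemma~\ref{lem.trace}, the task is to choose a trace for each theory.

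\begin{definition}[Assignment]
An \emph{$L$-assignment} $e$ gives each $x\in\Omega_L$ a family $e(x)$ of subsets of $\Omega$, closed under complements, such that
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(e1)] $|\phi|\in e(x)$ iff $\Delta\phi\in x$;
\item[(e2)] $Y\in e(x)$ iff $Y\cap\Omega_L\in e(x)$.
\end{enumerate}
We write $\C_e$ for the class of models of $L$ in which $\Tr(s)=e(\Th(s))$ for all $s$.
\end{definition}

The following lemma adapts the description of maximal Hennessy-Milner classes of Kripke models in~\cite{Hol95}.

\begin{lemma}\label{lem.assignment}
For each $L$-assignment $e$, the class $\C_e$ is maximal among the Hennessy-Milner classes of models of $L$. It contains a model $\M_e$ realizing all of $\Omega_L$. This model has $(ws)$ if every $e(x)$ is co-convex.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem.trace}, $\C_e$ is a Hennessy-Milner class. Let $\M_e$ have domain $\Omega_L$, with $N(x)=\{Y\subseteq\Omega_L\mid Y\in e(x)\}$ and $V(p)=|p|\cap\Omega_L$. It is a $c$-model by (e2), and $N(x)$ is co-convex if $e(x)$ is. An induction using (e1) and (e2) gives $\phi^{\M_e}=|\phi|\cap\Omega_L$. Hence $\Th(x)=x$ and $\Tr(x)=e(x)$. If a model of $L$ lies in a Hennessy-Milner class together with $\M_e$, then it belongs to $\C_e$ by Lemma~\ref{lem.trace}.
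\end{proof}

In a Kripke model, contingency is witnessed by two successors on opposite sides of a proposition. We replace these by two closed sets of theories.

\begin{definition}[$\nabla$-saturated model]
A \emph{witness for} a theory $x$ is a pair $(F,G)$ of disjoint closed subsets of $\Omega$ such that $\nabla\phi\in x$ for every $\phi$ separating $F$ from $G$. Let $e_\nabla(x)$ consist of those $Y\subseteq\Omega$ for which $x$ has no witness $(F,G)$ with $F\subseteq Y$ and $G\cap Y=\emptyset$. A model is \emph{$\nabla$-saturated} if $\Tr(s)=e_\nabla(\Th(s))$ for all its states $s$.
\end{definition}

For $x\in\Omega_{\mathbb{W}^\Delta}$, the instance of $\Dis$ with $\psi=\neg\alpha$ and $\chi=\beta$ gives:
\begin{equation}\label{eq.convex}
\text{if }|\alpha|\subseteq|\phi|\subseteq|\beta|\text{ and }\nabla\alpha,\nabla\beta\in x,\text{ then }\nabla\phi\in x.
\end{equation}

\begin{lemma}\label{lem.witness}
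Let $(F,G)$ and $(F',G')$ be witnesses for $x\in\Omega_L$.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(a)] $(G,F)$ and $(F\cap\Omega_L,G\cap\Omega_L)$ are witnesses for $x$.
\item[(b)] If $L\supseteq\mathbb{W}^\Delta$ and $F\cap G'=\emptyset$, then $(F,G')$ is a witness for $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first claim follows from $\Delta\phi\leftrightarrow\Delta\neg\phi$. For the second, let $\phi$ separate $F\cap\Omega_L$ from $G\cap\Omega_L$. The closed sets $F\cup(|\phi|\cap\Omega_L)$ and $G\cup(|\neg\phi|\cap\Omega_L)$ are disjoint, so some $\psi$ separates the former from the latter. Then $\nabla\psi\in x$ and $\phi\leftrightarrow\psi\in L$. Hence $\nabla\phi\in x$.

(b) Let $\phi$ separate $F$ from $G'$. Choose $\alpha$ separating $F$ from $G$, and $\beta$ separating $F'$ from $G'$. Then $\alpha\land\phi$ separates $F$ from $G$, and $\beta\lor\phi$ separates $F'$ from $G'$. So $\nabla(\alpha\land\phi),\nabla(\beta\lor\phi)\in x$, and $\nabla\phi\in x$ by~(\ref{eq.convex}).
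\end{proof}

\begin{theorem}[Hennessy-Milner Theorem for $\nabla$-saturated models]\label{thm.hm}
For states $s,s'$ of $\nabla$-saturated models, $s\equiv s'$ iff $s\sim s'$. If the two models realize the same theories, this is also equivalent to $s\bis_c s'$. For every logic $L$, the $\nabla$-saturated models of $L$ realize all of $\Omega_L$, and form a maximal Hennessy-Milner class of models of $L$.
\end{theorem}

\begin{proof}
The first two claims follow from Lemma~\ref{lem.trace} and Prop.~\ref{prop.between}. For the last, by Lemma~\ref{lem.assignment} it suffices to show that $e_\nabla$ restricts to an $L$-assignment. Closure under complements and (e2) follow from Lemma~\ref{lem.witness}(a). For (e1), if $\nabla\phi\in x$, then $(|\phi|,|\neg\phi|)$ is a witness for $x$, so $|\phi|\notin e_\nabla(x)$. Conversely, if $|\phi|\notin e_\nabla(x)$, then $\phi$ separates the two parts of a witness, so $\nabla\phi\in x$.
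\end{proof}

We next restate $\nabla$-saturation as a compactness property, and use this to find examples.

\begin{proposition}\label{prop.intrinsic}
A model is $\nabla$-saturated if the following hold for all states $s$ and invariant sets $U$. For $(ws)$-models, the converse holds as well.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(S1)] If $(F,G)$ is a witness for $\Th(s)$, $\Th^{-1}[F]\subseteq U$ and $\Th^{-1}[G]\cap U=\emptyset$, then $U\notin N(s)$.
\item[(S2)] If $U\notin N(s)$, there are $\Delta$-compact $K\subseteq U$ and $K'\subseteq S\setminus U$ such that $\nabla\phi$ is true at $s$ whenever $\phi$ is true throughout $K$ and false throughout $K'$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $x=\Th(s)$. Condition (S1) gives $\Tr(s)\subseteq e_\nabla(x)$. Condition (S2) gives the reverse inclusion, since $(\Th[K],\Th[K'])$ is a witness for $x$.

Conversely, consider a $\nabla$-saturated $(ws)$-model. In (S1), the set $\Th[U]\cup F$ includes $F$, misses $G$ and has preimage $U$. So $U\notin N(s)$. In (S2), both $\Th[U]$ and $\Omega\setminus\Th[S\setminus U]$ have preimage $U$, so neither is in $e_\nabla(x)$. This provides witnesses $(F,G)$ and $(F',G')$ with $F\subseteq\Th[U]$ and $G'\subseteq\Th[S\setminus U]$. By Lemma~\ref{lem.witness}(b), $(F,G')$ is a witness. Take $K=\Th^{-1}[F]$ and $K'=\Th^{-1}[G']$.
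\end{proof}

\begin{proposition}\label{prop.examples}
A model is $\nabla$-saturated if for each state $s$ there is a set $B\subseteq S$ of one of the following kinds:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(a)] $B$ is finite, and whether $U\in N(s)$ depends only on $U\cap B$;
\item[(b)] $B$ is $\Delta$-compact, and an invariant set is in $N(s)$ iff it does not split $B$.
\end{enumerate}
In particular, every finite model is $\nabla$-saturated, and so is $qf(\K)$ whenever all successor sets of $\K$ are $\Delta$-compact.
\end{proposition}

\begin{proof}
Consider case (a). For (S2), take $K=B\cap U$ and $K'=B\setminus U$. For (S1), the closed sets $F\cup\Th[B\cap U]$ and $G\cup\Th[B\setminus U]$ are disjoint. If $\phi$ separates the former from the latter, then $\phi^\M\notin N(s)$ and $\phi^\M\cap B=U\cap B$. Hence $U\notin N(s)$.

Consider case (b). For (S2), take one-element subsets of $B\cap U$ and $B\setminus U$. For (S1), suppose that $U\in N(s)$. By symmetry we may assume $B\subseteq U$. Then some $\phi$ separates $F\cup\Th[B]$ from $G$. So $\nabla\phi$ is true at $s$ although $B\subseteq\phi^\M$, a contradiction.
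\end{proof}

\section{Closure under substitution}

For a substitution $\sigma$, let $\M^\sigma$ be the model on the frame of $\M$ that interprets each $p$ as $\sigma(p)^\M$. We use the same notation for Kripke models. Put $\hat\sigma(x)=\{\phi\mid\sigma(\phi)\in x\}$. The map $\hat\sigma:\Omega\to\Omega$ sends each $\Omega_L$ into itself, and it is continuous because $\hat\sigma^{-1}[|\phi|]=|\sigma(\phi)|$. We have $\Th_{\M^\sigma}=\hat\sigma\circ\Th_\M$, and so
\begin{equation}\label{eq.subst}
Y\in\Tr_{\M^\sigma}(s)\iff\hat\sigma^{-1}[Y]\in\Tr_\M(s).
\end{equation}
Passing to $\M^\sigma$ creates no new invariant sets and preserves $\Delta$-compactness. Thus it preserves $\Delta$-saturation, just as it preserves finiteness and the modal saturation of Kripke models. It is natural to ask the same of any replacement for $\Delta$-saturation.

\begin{definition}[Adequate class]
A class of models is \emph{adequate for} a logic $L$ if it is a Hennessy-Milner class, it is closed under $\M\mapsto\M^\sigma$ for all $\sigma$, and the theories realized in its members are exactly those in $\Omega_L$.
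\end{definition}

By Lemma~\ref{lem.assignment} and~(\ref{eq.subst}), $\C_e$ is adequate for $L$ whenever the $L$-assignment $e$ satisfies
\begin{enumerate}
\item[(e3)] $Y\in e(\hat\sigma(x))$ iff $\hat\sigma^{-1}[Y]\in e(x)$, for all $\sigma$.
\end{enumerate}

\subsection{Existence of adequate classes}

\begin{lemma}\label{lem.transfer}
Let $f=\hat\sigma$ and $x\in\Omega_{\mathbb{W}^\Delta}$.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(a)] If $(F,G)$ is a witness for $x$ and $f[F]\cap f[G]=\emptyset$, then $(f[F],f[G])$ is a witness for $f(x)$.
\item[(b)] If $(F,G)$ is a witness for $f(x)$, then $(f^{-1}[F],f^{-1}[G])$ is a witness for $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The images are closed by compactness. If $\phi$ separates $f[F]$ from $f[G]$, then $\sigma(\phi)$ separates $F$ from $G$, so $\nabla\phi\in f(x)$.

(b) Let $\phi$ separate $f^{-1}[F]$ from $f^{-1}[G]$. We can choose $\alpha$ separating $F$ from $G\cup f[|\neg\phi|]$, and $\beta$ separating $F\cup f[|\phi|]$ from $G$. Then $\nabla\sigma(\alpha),\nabla\sigma(\beta)\in x$ and $|\sigma(\alpha)|\subseteq|\phi|\subseteq|\sigma(\beta)|$. Now apply~(\ref{eq.convex}).
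\end{proof}

\begin{proposition}\label{prop.ws}
If $L\supseteq\mathbb{W}^\Delta$, then the class of $\nabla$-saturated models of $L$ is adequate for $L$, and so is its subclass of $(ws)$-models.
\end{proposition}

\begin{proof}
If $F\subseteq\hat\sigma^{-1}[Y]$ and $G\cap\hat\sigma^{-1}[Y]=\emptyset$, then $\hat\sigma[F]\subseteq Y$ and $\hat\sigma[G]\cap Y=\emptyset$, so these images are disjoint. Hence the two parts of Lemma~\ref{lem.transfer} give the two directions of (e3) for $e_\nabla$. By Lemma~\ref{lem.witness}(b), each $e_\nabla(x)$ with $x\in\Omega_L$ is co-convex, so the model of Lemma~\ref{lem.assignment} has $(ws)$. Finally, substitution does not change frames.
\end{proof}

Adequate classes exist under a much weaker assumption than $\Dis$.

\begin{definition}[Bounded alternation]
A logic $L$ has \emph{bounded alternation} if, for some $k$, there are no $x\in\Omega_L$ and $\phi_0,\dots,\phi_k$ such that for all $j<k$, we have $\phi_j\to\phi_{j+1}\in L$ and exactly one of $\Delta\phi_j$, $\Delta\phi_{j+1}$ is in $x$.
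\end{definition}

Extensions of $\mathbb{W}^\Delta$ have bounded alternation, with $k=3$. So does the logic of any finite $c$-frame, with $k=|S|+1$, whether or not the frame has $(ws)$.

\begin{theorem}\label{thm.alternation}
Every logic of bounded alternation has an adequate class.
\end{theorem}

\begin{proof}
We work in the space $\Omega_L$ and use the following fact. A $\{0,1\}$-valued function on a nonempty directed set is eventually constant if it alternates along no chain of $k+1$ elements. Otherwise both values would occur cofinally, giving arbitrarily long alternating chains.

Fix $x\in\Omega_L$. We define $a_x(Y)\in\{0,1\}$ for $Y\subseteq\Omega_L$ in three stages, each extending the previous one. For a clopen set $C=|\phi|\cap\Omega_L$, put $a_x(C)=1$ iff $\Delta\phi\in x$. For a closed set $F$, let $a_x(F)$ be the eventual value of $a_x(C)$ as $C$ shrinks through the clopen supersets of $F$. This value exists by bounded alternation.

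Given closed sets $F_0\subseteq\dots\subseteq F_k$, we can choose clopen sets $C_k\supseteq\dots\supseteq C_0$, in this order, with $C_j\supseteq F_j$ and $a_x(C_j)=a_x(F_j)$. So $a_x$ does not alternate along $F_0,\dots,F_k$. For arbitrary $Y$, we may therefore let $a_x(Y)$ be the eventual value of $a_x(F)$ as $F$ grows through the closed subsets of $Y$.

Let $f:\Omega_L\to\Omega_L$ be the restriction of some $\hat\sigma$. We claim that
$$a_{f(x)}(Y)=a_x(f^{-1}[Y])\quad\text{for all }Y\subseteq\Omega_L.$$
For clopen sets this is the definition of $\hat\sigma$. If $F$ is closed, every clopen $D\supseteq f^{-1}[F]$ includes $f^{-1}[C]$ for some clopen $C\supseteq F$: separate $F$ from $f[\Omega_L\setminus D]$. Hence the two eventual values agree, and the claim holds for closed sets. Finally, every closed $G\subseteq f^{-1}[Y]$ is included in the preimage of a closed subset of $Y$, namely $f[G]$. Hence the claim holds for all $Y$.

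Now put
$$e(x)=\{Y\subseteq\Omega\mid a_x(Y\cap\Omega_L)=1\text{ or }a_x(\Omega_L\setminus Y)=1\}.$$
Closure under complements and (e2) are immediate. Condition (e1) follows from $\Delta\phi\leftrightarrow\Delta\neg\phi$, and (e3) follows from the claim. So $\C_e$ is adequate for $L$.
\end{proof}

\subsection{Non-existence of adequate classes}

For the minimal logic, two theories already form an obstruction. The proof regroups an infinite sequence in two ways, in the manner of the Eilenberg swindle.

\begin{theorem}\label{thm.nogo}
There are two theories, each realized in a countable model with $(n)$, $(r)$, $(i)$, $(b)$, $(4)$ and $(5)$, such that no Hennessy-Milner class closed under substitution realizes both.
\end{theorem}

\begin{proof}
Let $\NN_\infty=\NN\cup\{\infty\}$, whose clopen sets are the finite subsets of $\NN$ and their complements. A \emph{graph} $H$ is a set of one- or two-element subsets of $\NN_\infty$. Let $\A_H$ be the family of clopen sets that split no member of $H$. Let $\M_H$ be the model on $\NN_\infty$ with $N$ constantly $\A_H$ and $V(p_n)=\{n\}$. It has the six listed properties, since $N$ is constant and $\A_H$ is a field of sets. Let $x_H$ be the theory of $\infty$ in $\M_H$. Note that $x_H$ depends only on $\A_H$. Our two theories are $x_{H_0}$ and $x_{H_1}$, where
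$$H_0=\{\{2k,2k+1\}\mid k\in\NN\},\qquad H_1=H_0\cup\{\{0,\infty\}\}.$$

Call $f:\NN_\infty\to\NN_\infty$ \emph{admissible} if $f(\infty)=\infty$ and each $n\in\NN$ has finitely many preimages. Write $fH=\{f[E]\mid E\in H\}$, and define
$$\sigma_f(p_n)=\bigvee_{f(m)=n}(p_m\land\neg p_0\land\dots\land\neg p_{m-1}).$$
For clopen $C$, the set $f^{-1}[C]$ is clopen, and $C\in\A_{fH}$ iff $f^{-1}[C]\in\A_H$. All truth sets in these models are clopen. So an induction on $\phi$ gives $\sigma_f(\phi)^{\M_H}=f^{-1}[\phi^{\M_{fH}}]$. In particular, $\hat\sigma_f(x_H)=x_{fH}$.

For a state $s$ of any model $\M$, let $\iota_\M(s)$ be the least $n$ such that $p_n$ is true at $s$, or $\infty$ if there is none. This depends only on $\Th(s)$, and $\iota_{\M^{\sigma_f}}=f\circ\iota_\M$.

Suppose that $\C$ is a Hennessy-Milner class, closed under substitution, which realizes $x_{H_0}$ and $x_{H_1}$. Whenever $x_H$ is the theory of a state $s$ of some $\M\in\C$, put
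$$\Theta(H)=\{Y\subseteq\NN_\infty\mid\iota_\M^{-1}[Y]\in N(s)\}.$$
By Lemma~\ref{lem.trace}, $\Theta(H)$ depends only on $x_H$, and thus only on $\A_H$. For admissible $f$, the same state has theory $x_{fH}$ in $\M^{\sigma_f}\in\C$. So $\Theta(fH)$ is defined, and
\begin{equation}\label{eq.theta}
Y\in\Theta(fH)\iff f^{-1}[Y]\in\Theta(H).
\end{equation}
We use three admissible maps: $g(n)=\lfloor n/2\rfloor$, $h(n)=\lceil n/2\rceil$, and the map $q$ that fixes $0$ and sends everything else to $\infty$.

Both $hH_0$ and $hH_1$ contain all pairs $\{k,k+1\}$, so $\A_{hH_0}=\A_{hH_1}=\{\emptyset,\NN_\infty\}$. Since $h^{-1}[\NN]=\NN$, it follows from~(\ref{eq.theta}) that
$$\NN\in\Theta(H_0)\iff\NN\in\Theta(H_1).$$

On the other hand, $gH_0$ and $qgH_0$ consist of singletons, while $gH_1$ and $qgH_1$ consist of singletons and $\{0,\infty\}$. So $\A_{gH_j}=\A_{qgH_j}$ for $j=0,1$. As $g^{-1}[\NN]=\NN$ and $q^{-1}[\NN]=\{0\}$, we obtain
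$$\NN\in\Theta(H_j)\iff\NN\in\Theta(gH_j)\iff\NN\in\Theta(qgH_j)\iff\{0\}\in\Theta(gH_j).$$
In every model, $\iota^{-1}[\{0\}]$ is the truth set of $p_0$. So the last condition says that $\Delta p_0\in x_{gH_j}$, that is, $\{0\}\in\A_{gH_j}$. This is true for $j=0$ and false for $j=1$, a contradiction.
\end{proof}

We can now settle all combinations of the properties in Def.~\ref{def.properties}.

\begin{theorem}[Dichotomy]\label{thm.dichotomy}
Let $P$ be a set of properties from Def.~\ref{def.properties} which some $c$-frame possesses, and let $L_P$ be the set of formulas valid on all such $c$-frames. Then $L_P$ has an adequate class iff $P$ contains $(ws)$, $(s)$, $(d)$ or $(t)$. In that case, the $\nabla$-saturated models of $L_P$ form one.
\end{theorem}

\begin{proof}
On a $c$-frame, $(s)$ forces each $N(s)$ to be empty or the full power set, while $(d)$ and $(t)$ force it to be empty. So each of the four properties implies $(ws)$. If $P$ contains one of them, then $L_P\supseteq\mathbb{W}^\Delta$ and Prop.~\ref{prop.ws} applies. Otherwise both theories of Thm.~\ref{thm.nogo} belong to $\Omega_{L_P}$.
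\end{proof}

\section{Quasi-filter structures}

A maximal class need not be a largest one. In this section we show that on quasi-filter models, every notion of saturation adequate for $\mathbb{K}^\Delta$ implies $\nabla$-saturation. The argument applies to the logic of any nonempty elementary class of Kripke frames, and uses only $(ws)$ on the side of models.

\begin{lemma}\label{lem.kripke}
Let $L$ be the logic of a nonempty elementary class of Kripke frames, and $x\in\Omega_L$. Then $x$ is the theory of a state $s$ of a Kripke model $\K$, based on a frame in the class, whose successor sets are all $\Delta$-compact. For any such $\K$ and $s$, the family $e_\nabla(x)$ consists of the sets that do not split the closed set $\Th[R(s)]$.
\end{lemma}

\begin{proof}
Each finite subset of $x$ is satisfiable on the class. By the standard translation and first-order compactness, so is $x$. Passing to an $\omega$-saturated elementary extension makes all successor sets $\Delta$-compact~\cite[Ch.~2]{BRV01}. By Prop.~\ref{prop.examples}, $e_\nabla(x)$ is the trace of $s$ in $qf(\K)$, which is as described.
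\end{proof}

\begin{theorem}[The largest adequate class]\label{thm.largest}
Let $L$ be the logic of a nonempty elementary class of Kripke frames, for instance $\mathbb{K}^\Delta$. Then the $\nabla$-saturated quasi-filter models of $L$ form the largest class of quasi-filter models adequate for $L$. The same holds with `$(ws)$-models' in place of `quasi-filter models'.
\end{theorem}

\begin{proof}
Both classes are adequate: Prop.~\ref{prop.ws} gives the Hennessy-Milner property and closure under substitution, and the models $qf(\K)$ from Lemma~\ref{lem.kripke} realize all of $\Omega_L$.

Let $\C$ be any class of $(ws)$-models adequate for $L$. For $x\in\Omega_L$, let $e(x)$ be the common trace of the states in $\C$ with theory $x$. Then $e$ is an $L$-assignment, each $e(x)$ is co-convex, and (e3) holds by~(\ref{eq.subst}). It suffices to show that $e(x)=e_\nabla(x)$.

\emph{Case 1: $x$ contains every formula $\Delta\phi$.} Then $x$ has no witness, so $e_\nabla(x)$ contains all subsets of $\Omega$. Let $\sigma(p)$ be $\top$ if $p\in x$, and $\bot$ otherwise. Since $\Delta\top,\Delta\bot\in L$, an induction shows that $\sigma(\phi)$ is $L$-equivalent to $\top$ if $\phi\in x$, and to $\bot$ otherwise. So $\hat\sigma$ is constantly $x$ on $\Omega_L$. For any $Y$, the set $\hat\sigma^{-1}[Y]$ thus agrees on $\Omega_L$ with $|\top|$ or $|\bot|$, and belongs to $e(x)$ by (e1) and (e2). By (e3), $Y\in e(x)$.

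\emph{Case 2: $x$ contains some $\nabla\phi$.} Take $\K$ and $s$ as in Lemma~\ref{lem.kripke}, write $\Th$ for the theory map of $\K$, and put $F=\Th[R(s)]$. Given $Y\subseteq\Omega$, we must show that $Y\in e(x)$ iff $Y$ does not split $F$. By closure under complements, we may assume that either $Y$ splits $F$ or $F\subseteq Y$. In the present case there are distinct $t,u\in R(s)$. If $Y$ splits $F$, choose them so that $\Th(t)\in Y$ and $\Th(u)\notin Y$.

We first encode theories by valuations. Enumerate all formulas as $\phi_0,\phi_1,\dots$, and let $\varepsilon(p_n)=\phi_n$. Define $\val:\Omega\to2^\NN$ by $\val(y)(n)=1$ iff $p_n\in y$. Then $j=\val\circ\hat\varepsilon$ is continuous and injective. So $Y=j^{-1}[j[Y]]$, and (e3) gives
\begin{equation}\label{eq.code}
Y\in e(x)\iff\val^{-1}[j[Y]]\in e(\hat\varepsilon(x)).
\end{equation}

Next we mark the successors of $s$. Let $\K'$ be the model on the frame of $\K$ in which $p_0$, $p_1$, $p_2$ are true exactly on $R(s)$, $\{t\}$, $\{u\}$, respectively, and $p_{n+3}$ is true exactly where $\phi_n$ is true in $\K$. Let $x'\in\Omega_L$ be the theory of $s$ in $\K'$. For each state $w$, let $v_w\in2^\NN$ be its valuation in $\K'$. If $\pi:2^\NN\to2^\NN$ deletes the first three coordinates, then $\pi(v_w)=j(\Th(w))$.

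Every nonempty closed subset of $2^\NN$ is a retract of $2^\NN$~\cite[Prop.~2.8]{Kec95}. So there is a continuous $\kappa:2^\NN\to j[F]$ which is the identity on $j[F]$. Define a continuous map $g:2^\NN\to2^\NN$ by
$$g(v)=\begin{cases}
j(\Th(t))&\text{if }v(1)=1,\\
j(\Th(u))&\text{if }v(1)=0\text{ and }v(2)=1,\\
\kappa(\pi(v))&\text{if }v(1)=v(2)=0\text{ and }v(0)=1,\\
\pi(v)&\text{otherwise.}
\end{cases}$$
Then $g(v_w)=j(\Th(w))$ for every state $w$. Let $\tau(p_n)$ be a Boolean formula defining the clopen set $\{v\mid g(v)(n)=1\}$. We have $(\K')^\tau=\K^\varepsilon$, so $\hat\tau(x')=\hat\varepsilon(x)$. We also have $\val\circ\hat\tau=g\circ\val$. By~(\ref{eq.code}) and (e3),
$$Y\in e(x)\iff W\in e(x'),\qquad\text{where }W=\val^{-1}[g^{-1}[j[Y]]].$$

If $Y$ splits $F$, then $|p_1|\subseteq W\subseteq|p_1\lor\neg p_2|$. In $\K'$ both formulas are true at $t$ and false at $u$, so neither bound is in $e(x')$. By co-convexity, $W\notin e(x')$.

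If $F\subseteq Y$, then $g(v)\in j[F]\subseteq j[Y]$ whenever $v(0)=1$. Hence $|p_0\land p_1|\subseteq|p_0|\subseteq W$. As $\nabla(p_0\land p_1)$ and $\Delta p_0$ belong to $x'$, co-convexity gives $W\in e(x')$.
\end{proof}

For $\mathbb{K}^\Delta$, the largest class has a simple description. It extends the result of~\cite[Sec.~6]{Fan18} that finite quasi-filter models have pointwise equivalent Kripke models.

\begin{corollary}
A quasi-filter model $\lr{S,N,V}$ is $\nabla$-saturated iff there is a relation $R$ on $S$ such that each $R(s)$ is $\Delta$-compact, and an invariant set is in $N(s)$ iff it does not split $R(s)$. In that case, each state satisfies the same formulas in $\lr{S,N,V}$ and in $\lr{S,R,V}$.
\end{corollary}

\begin{proof}
The direction from right to left is Prop.~\ref{prop.examples}. Conversely, by Lemma~\ref{lem.kripke}, $\Tr(s)$ consists of the sets that do not split some closed $F\subseteq\Omega$. If $F$ has at most one element, put $R(s)=\emptyset$. Otherwise every $y\in F$ is realized in the model, since $\{y\}\notin\Tr(s)$ and $\emptyset\in\Tr(s)$. Then $R(s)=\Th^{-1}[F]$ is as required. The last claim follows by induction on formulas, as truth sets are invariant.
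\end{proof}

We close by showing that Thm.~\ref{thm.largest} does not extend to $\mathbb{W}^\Delta$. The proof uses a set built in the style of Bernstein.

\begin{proposition}\label{prop.nolargest}
There is no largest class of $(ws)$-models adequate for $\mathbb{W}^\Delta$.
\end{proposition}

\begin{proof}
Put $L=\mathbb{W}^\Delta$ and $I=2^\NN$. A \emph{line} is a set $\ell_z=I\times\{z\}$ with $z\in I$. `Almost all' means `all but countably many'. Consider the closed sets $A\subseteq I^3$ whose third projection is uncountable. There are at most continuum many, and each such projection has size continuum. By transfinite recursion, choose a triple $(a,a',z)$ in each $A$, never using the same $z$ twice. Let $Q\subseteq I^2$ consist of all the resulting points $(a,z)$ and $(a',z)$. Then $Q$ has at most two points on each line.

For a closed relation $\rho\subseteq I^2\times\Omega$, write $\rho_z$ for the closed set $\rho[\ell_z]$. For any two such relations:
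\begin{equation}\label{eq.Q}
\text{if }\rho[Q]\cap\rho'[Q]=\emptyset,\text{ then }\rho_z\cap\rho'_z=\emptyset\text{ for almost all }z.
\end{equation}
Indeed, the triples $(a,a',z)$ for which the $\rho$-image of $(a,z)$ meets the $\rho'$-image of $(a',z)$ form a closed set. If its third projection were uncountable, the triple chosen from it would contradict the hypothesis.

For $x\in\Omega_L$, declare $Y\notin e(x)$ iff there are closed relations $\rho,\rho'$ such that $\rho[Q]\subseteq Y$, $\rho'[Q]\cap Y=\emptyset$, and $(\rho_z,\rho'_z)$ is a witness for $x$ for almost all $z$. We check that $e$ is an $L$-assignment with co-convex values and satisfies (e3).
\begin{itemize}
\item Closure under complements and (e2) follow from Lemma~\ref{lem.witness}(a), by swapping the relations or intersecting them with $I^2\times\Omega_L$.
\item If $\nabla\phi\in x$, the relations $I^2\times|\phi|$ and $I^2\times|\neg\phi|$ show that $|\phi|\notin e(x)$. Conversely, suppose that $\rho,\rho'$ show this. Applying~(\ref{eq.Q}) to $\rho$ and $I^2\times|\neg\phi|$, and to $\rho'$ and $I^2\times|\phi|$, we see that $\phi$ separates $\rho_z$ from $\rho'_z$ for almost all $z$. So $\nabla\phi\in x$. This proves (e1).
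\item If $Y_1\subseteq Y\subseteq Y_2$ and $Y_1,Y_2\notin e(x)$, combine the first relation for $Y_1$ with the second for $Y_2$. By~(\ref{eq.Q}) and Lemma~\ref{lem.witness}(b), $Y\notin e(x)$.
\item For (e3), take images or preimages of the two relations under $\mathrm{id}\times\hat\sigma$, and apply Lemma~\ref{lem.transfer}. The disjointness needed for images holds for almost all $z$ by~(\ref{eq.Q}).
\end{itemize}
So the $(ws)$-models in $\C_e$ form an adequate class. By Prop.~\ref{prop.ws} and Lemma~\ref{lem.trace}, it remains to find $x\in\Omega_L$ with $e(x)\neq e_\nabla(x)$.

Let $S$ be $I^2$ together with an isolated point $*$, and let $V$ enumerate the clopen subsets of $S$. At every state, let $U$ fail to be a neighborhood iff whichever of $U$ and $S\setminus U$ omits $*$ includes a line. This family of neighborhoods is closed under complements and co-convex, so we get a $(ws)$-model $\M$. Its truth sets are exactly the clopen sets, so $\Th$ is continuous and injective. Put $x=\Th(*)$ and $Y=\Th[Q]$. Each pair $(\Th[\ell_z],\{x\})$ is a witness for $x$. Hence the graph of $\Th$ on $I^2$ and the relation $I^2\times\{x\}$ show that $Y\notin e(x)$.

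Suppose that $(F,G)$ is a witness for $x$ with $F\subseteq Y$. The closed set $\Th^{-1}[F]\subseteq Q$ includes no line. As $U$ ranges over its clopen supersets in $I^2$, the closed sets $\{z\mid\ell_z\subseteq U\}$ are directed downwards and have empty intersection. So some such $U$ includes no line. Let $\phi$ separate $F$ from $G\cup\Th[S\setminus U]$. Then $\phi^\M\subseteq U$, so $\Delta\phi\in x$, contradicting the choice of $(F,G)$. Therefore $Y\in e_\nabla(x)$.
\end{proof}

\section{Conclusion and Discussions}

We have replaced the Hennessy-Milner Theorem for $\Delta$-saturated $c$-models by a necessary and sufficient condition. We have also determined which combinations of the properties in Def.~\ref{def.properties} give a logic with an adequate class. The $\nabla$-saturated models of such a logic are adequate whenever any class is. For $\mathbb{K}^\Delta$, and for the logic of any other nonempty elementary class of Kripke frames, they include every adequate class of quasi-filter models.

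Two questions remain. First, we have shown that bounded alternation is sufficient for the existence of an adequate class, but we have no criterion that is both necessary and sufficient for arbitrary logics. Second, the members of an adequate class are only required to be models of the logic. For $(ws)$ combined with $(4)$, $(5)$ or $(b)$, we have not settled whether they can always be chosen on frames with those properties.

\end{document}
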